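\documentclass{scrartcl}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\prof}{\boldsymbol{A}}
\newcommand{\share}{\mathit{share}}
\newcommand{\cov}{\mathit{cov}}
\newcommand{\E}{\mathbb{E}}

\title{Strategyproof Lotteries for Approximately Justified Share in Large Electorates with Excludable Projects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The share measures the resources that a budget allocation devotes to a voter. It credits her only for projects she has approved. We show that this feature, known as excludability, makes exact strategyproofness compatible with approximate proportionality. For $m$ projects and $\Omega(m^3\log^4 m)$ voters, we construct a randomised rule that is strategyproof in expectation and whose every outcome is in the core up to one project and a factor $O(\log^7 m)$. Both guarantees hold at once for the share, for cost satisfaction and for cardinality satisfaction. The rule takes time exponential in $m$. For the share, a factor $\Omega(\log m)$ is unavoidable, and without excludability the loss is $\Omega(m^{1/4})$.
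\end{abstract}

\section{Introduction}

In participatory budgeting (PB), citizens vote on which projects to fund, usually by approving some of them. Proportionality axioms ask that groups with common interests receive their due part of the outcome~\cite{JR,PPS}. What a group is due depends on how we measure what its members get. One can count their funded projects or add up their costs. Maly, Rey, Endriss and Lackner~\cite{MREL} argue that neither assumption about satisfaction is safe, and propose to aim for equality of resources instead. They use the \emph{share}~\cite{LMR}, which divides the cost of each funded project equally among its supporters. They show that extended justified share up to one project (EJS-1) can always be provided.

All these guarantees refer to the ballots that are submitted, so they are only as good as the incentive to vote sincerely. Here the known results are mostly negative. Peters~\cite{Peters} shows that no deterministic committee rule combines weak forms of proportionality, efficiency and strategyproofness. Brandl et al.~\cite{BBPS} prove a related impossibility for divisible budgets. The typical manipulation is free riding. Suppose a voter wants both a swimming pool and a language course, and the pool is sure to win. If she leaves it off her ballot, a proportional rule treats her as underserved and funds the course too.

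The share suggests a way out. A voter who leaves the pool off her ballot has no share of it. This is a literal description of projects that are \emph{excludable}, such as courses, vouchers or bookable facilities, when the ballot also serves to sign up for them. Aziz, Bogomolnaia and Moulin~\cite{ABM} introduced the corresponding notion of strategyproofness for divisible budgets and showed that the egalitarian rule satisfies it (see also~\cite{BLS}). That rule, however, ignores the sizes of groups. Excludability also leaves two manipulations open. A voter can give up one project to obtain several others. And she can approve projects she does not want, for which exclusion carries no penalty.

In this paper we determine, up to the exponent of a logarithm, how much justified share must be given up for strategyproofness in large electorates. Rules may randomise, and voters compare expected values. There are $n$ voters and $m$ projects.
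\begin{itemize}
\item For excludable projects and $n\ge Cm^3\log^4 m$, there is a strategyproof rule whose every outcome is in the core up to one project and a factor $O(\log^7m)$ (Theorem~\ref{thm:main}). In particular it approximates EJS-1 within this factor. Each voter may care about her share, her cost satisfaction, her cardinality satisfaction or a measure in between, and the rule need not know which.
\item For excludable unit-cost projects, budget $k$ and $n\ge 40(k+1)^3\ln(mn)$, a strategyproof rule provides exact justified representation, except with a probability that decays exponentially in $n$ (Theorem~\ref{thm:jr}).
\item Every rule that is strategyproof for the share loses a factor $\Omega(\log m)$ in EJS-1, even in arbitrarily large electorates (Theorem~\ref{thm:lower}). Without excludability it loses a factor $\Omega(m^{1/4})$ (Theorem~\ref{thm:nonex}).
\end{itemize}
We use no payments, and a voter is never denied a funded project that she has approved. To our knowledge, no exactly strategyproof rule in this model was known to approximate EJS-1, extended justified representation or the core within a subpolynomial factor. Without incentives, the core up to one project can be attained for known additive utilities~\cite{Skowron}; see also~\cite{BGP}. Randomised rules that react only slightly to a single ballot give \emph{approximate} strategyproofness~\cite{FGM,KSS}.

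Our construction draws on several earlier ideas. Its building block is the exponential mechanism~\cite{MT} applied to the Chamberlin--Courant score, whose good incentives for unrepresented voters were noted by Delemazure et al.~\cite{DDEIL}. Nissim, Smorodinsky and Tennenholtz~\cite{NST} make the exponential mechanism exactly truthful in large populations, provided every lie can be punished. Here superfluous approvals cannot be punished, and we rely on the form of the score instead. We also use the principle of random-sampling auctions~\cite{GHKSW} that an agent who will receive nothing has no reason to lie.

\paragraph{Roadmap.} Section~\ref{sec:model} sets up the model. Section~\ref{sec:jr} analyses the building block and treats unit costs. Section~\ref{sec:js} proves the main theorem and Section~\ref{sec:limits} the lower bounds. Two auxiliary lemmas are proved in the appendix.

\section{The Model}\label{sec:model}

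An \emph{instance} $I=\langle\PP,c,b\rangle$ has a set $\PP$ of $m\ge2$ projects, positive costs $c(p)$ and a budget limit $b$. We write $c(P)=\sum_{p\in P}c(p)$, and likewise for other vectors indexed by projects. An allocation $\pi\subseteq\PP$ is \emph{feasible} if $c(\pi)\le b$. In the \emph{unit-cost setting} all costs are $1$ and $b=k$ is a positive integer.

Each agent $i\in\NN=\{1,\dots,n\}$ submits a ballot $A_i\subseteq\PP$, which may be empty. Given the profile $\prof=(A_1,\dots,A_n)$, let $n_p$ be the number of supporters of $p$. A set of projects \emph{covers} $i$ if it meets $A_i$. For fixed $I$ and $n$, a \emph{rule} $F$ maps every profile to a probability distribution over feasible allocations. As in~\cite{MREL}, it need not spend the whole budget.

\begin{definition}[Valuation]
A valuation is a positive function $v(c,s)$ of a cost $c>0$ and a number of supporters $s\ge1$ such that
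\begin{itemize}
\item $v(c,s)$ is nondecreasing in $c$, and $v(c,s)/c$ is nonincreasing in $c$;
\item $v(c,s)$ is nonincreasing in $s$, and $s\cdot v(c,s)$ is nondecreasing in $s$.
\end{itemize}
The value of $P\subseteq\PP$ to agent $i$ is $v(P,i)=\sum_{p\in P\cap A_i}v(c(p),n_p)$.
\end{definition}

\noindent
The valuation $c/s$ gives the share, written $\share(P,i)$. The valuations $c$ and $1$ give cost and cardinality satisfaction. The first condition is the DNS condition of Brill et al.~\cite{Brill}. We only use the following consequence of the definition. If $p$ and $q$ have supporters and their costs differ by a factor of at most two, then
\begin{equation}\label{eq:val}
v(c(p),n_p)\ \ge\ \tfrac12\min\{1,n_q/n_p\}\cdot v(c(q),n_q).
\end{equation}

\begin{definition}[Strategyproofness]\label{def:sp}
A rule $F$ is strategyproof for $v$ if, for every profile $\prof$, agent $i$ and ballot $B$,
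\[
\E_{\pi\sim F(\prof)}\,v(\pi,i)\ \ge\ \E_{\pi\sim F(B,\prof_{-i})}\,v(\pi\cap B,i),
\]
where both values are computed in $\prof$. It is strategyproof without exclusion if the same holds with $\pi$ in place of $\pi\cap B$.
\end{definition}

\noindent
So, unless we say otherwise, strategyproofness assumes excludability: an agent benefits from the funded projects that she both wants and has approved. Each of these has the same number of supporters in the two profiles. We apply the definition also to random sets of projects that need not be feasible.

\begin{example}
Take unit costs, $b=2$, $A_1=\{p_1,p_2\}$ and $A_2=\{p_1,p_3\}$. Each agent can claim a share of $1$ through her own project, and only $\{p_2,p_3\}$ meets both claims. If agent $2$ also approves $p_2$, the claim of agent $1$ falls to $1/2$. A rule that now selects $\{p_1,p_3\}$ raises the share of agent $2$ from $1$ to $3/2$, and exclusion does not affect her.
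\end{example}

\begin{definition}[Approximate core and EJS-1]
Let $\alpha\ge1$. An allocation $\pi$ is in the $\alpha$-core up to one project for valuations $v_1,\dots,v_n$ if, for every nonempty $N\subseteq\NN$ and every $P\subseteq\PP$ with $c(P)\le|N|b/n$, there are $i\in N$ and $p\in\PP$ with
\[
\alpha\cdot v_i(\pi\cup\{p\},i)\ \ge\ v_i(P,i).
\]
Such a group $N$ is $P$-cohesive if all its members approve all of $P$. The allocation satisfies $\alpha$-EJS-1 if the condition holds for the share whenever $N$ is $P$-cohesive.
\end{definition}

\noindent
For $\alpha=1$ the latter is EJS-1~\cite{MREL}. A rule satisfies one of these properties if, for every profile, every allocation that it returns with positive probability does.

\section{Justified Representation}\label{sec:jr}

We begin with a lottery that tends to select a project when doing so covers more than $t$ additional agents. Let $\cov(W)$ be the number of agents covered by $W$. Call an integer $t$ \emph{admissible} if
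\[
t\le n\qquad\text{and}\qquad t^3\ge40n^2\ln(mn).
\]

\begin{definition}[Covering lottery]
Let $S\subseteq\PP$, let $t$ be admissible, and put $\beta=t^2/(10n^2)$ and $\theta=1+\beta$. The covering lottery on $S$ with threshold $t$ and cap $\kappa$ draws a set $W\subseteq S$ with $|W|\le\kappa$ with probability proportional to
\[
\theta^{\,\cov(W)-t|W|}.
\]
If no cap is mentioned, then $\kappa=m$.
\end{definition}

\noindent
Let $\delta_p(W)$ be the number of supporters of $p$ who are not covered by $W\setminus\{p\}$. The next lemma follows by comparing the weights of $W\cup\{p\}$ and $W\setminus\{p\}$. Its proof is in the appendix.

\begin{lemma}\label{lem:basic}
For every profile, $p\in S$ and $d\ge0$, the covering lottery satisfies:
\begin{enumerate}
\item[(a)] $\Pr[p\in W,\ \delta_p(W)\le t-d]\le\theta^{-d}$;
\item[(b)] $\Pr[p\notin W,\ |W|<\kappa,\ \delta_p(W)\ge t+d]\le\theta^{-d}$;
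\item[(c)] $\E|W|\le3n/t$ and $\E\sum_{q\in W:\,n_q\ge1}n/n_q\le5n^2/t^2$;
\item[(d)] if $\kappa=m$, the expected number of uncovered supporters of $p$ is at most $3t$.
\end{enumerate}
\end{lemma}

\noindent
All our positive results on incentives rest on the following lemma.

\begin{lemma}\label{lem:sp}
Fix $S$, $t$ and $\kappa$, and suppose the costs in $S$ differ by a factor of at most two. Then the covering lottery is strategyproof for every valuation.
\end{lemma}

\begin{proof}
Fix a profile, an agent $i$ and a valuation $v$, and let $w_p=v(c(p),n_p)$ for $p\in A_i$. Let $\nu_B$ be the lottery when $i$ submits $B$. For $D\subseteq A_i$, put $U(D)=\E_{W\sim\nu_D}\,w(W\cap D)$.

We first show that unwanted approvals do not help. Take any ballot $B$ and let $D=B\cap A_i$. Replacing $D$ by $B$ leaves unchanged the weight of every set that meets $D$, and it does not decrease the weight of any other set. So no set that meets $D$ becomes more likely. All other sets have $w(W\cap D)=0$. Hence the expected value of submitting $B$ is at most $U(D)$.

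It remains to show that $U(D\cup\{q\})\ge U(D)$ for all $D\subseteq A_i$ and $q\in A_i\setminus D$, since this gives $U(D)\le U(A_i)$. If $q\notin S$, nothing changes. Otherwise let $H$ be the event that $q\in W$ and $W\cap D=\emptyset$, and let $h=\nu_D(H)$. Approving $q$ multiplies the weights on $H$ by $1+\beta$ and changes no others. On $H$ the agent had value $0$ and now has value $w_q$. Elsewhere her value does not fall. Thus
\begin{equation}\label{eq:drop}
U(D\cup\{q\})\ \ge\ \frac{U(D)+hw_q}{1+\beta h}.
\end{equation}
By~\eqref{eq:val} with the roles of $p$ and $q$ exchanged, $w_p\le2(n/n_p)w_q$ for all $p\in D\cap S$. These projects still have $n_p$ supporters when $i$ submits $D$. Lemma~\ref{lem:basic}(c), applied to that profile, gives
\[
U(D)\le10(n^2/t^2)\,w_q=w_q/\beta.
\]
So the right-hand side of~\eqref{eq:drop} is at least $U(D)$.
\end{proof}

In the unit-cost setting, an allocation satisfies \emph{justified representation} (JR) if every project has fewer than $n/k$ uncovered supporters~\cite{JR}. The impossibility theorem of Peters~\cite{Peters} uses a weakening of this axiom.

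\begin{theorem}\label{thm:jr}
In the unit-cost setting with $n\ge40(k+1)^3\ln(mn)$, there is a rule that is strategyproof for every valuation and whose outcome satisfies JR with probability at least
\[
1-2m\exp\left(-\frac{n}{60(k+1)^4}\right).
\]
\end{theorem}

\begin{proof}
Let $d=n/(3k(k+1))$, which is at least $1$. Choose an integer $t$ with $n/(k+1)+d\le t\le n/k-d$. It is admissible. Use the covering lottery on $\PP$ with threshold $t$ and cap $k$. It is strategyproof by Lemma~\ref{lem:sp}.

Except with probability $2m\theta^{-d}$, none of the events in Lemma~\ref{lem:basic}(a) and (b) occurs for any project. If then $|W|<k$, every project has fewer than $t+d\le n/k$ uncovered supporters. If $|W|=k$, each selected project is the only one to cover more than $n/(k+1)$ agents, so fewer than $n/(k+1)$ agents are uncovered in total. In both cases JR holds. Finally, $\theta^{-d}\le e^{-\beta d/2}$ and $\beta\ge1/(10(k+1)^2)$.
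\end{proof}

A group that deserves $\ell$ projects needs more than to be covered once. To serve it, we make each project available with probability $1/\ell$, run the covering lottery, and multiply the resulting selection probabilities by $\ell$. Expected values are linear in these probabilities, so this preserves strategyproofness. We need two more lemmas.

\begin{lemma}\label{lem:cover}
Let $S$ be a random set that contains each project with probability at most $1/\ell$. Given $S$, draw $W$ from the covering lottery on $S$ with threshold $t$. For every $Q\subseteq\PP$ there are numbers $e_i\ge0$ with $\sum_{i\in\NN}e_i\le3t|Q|/\ell$ such that, for all $i$,
\[
\Pr[W\text{ covers }i]\ \ge\ \Pr[S\cap Q\cap A_i\ne\emptyset]-e_i.
\]
\end{lemma}

\begin{proof}
Let $e_i=\sum_{p\in Q\cap A_i}\Pr[p\in S\text{ and }i\text{ is uncovered}]$. The displayed inequality is a union bound. By Lemma~\ref{lem:basic}(d), each $p\in Q$ contributes at most $3t\Pr[p\in S]$ to $\sum_ie_i$.
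\end{proof}

\noindent
The second lemma is standard systematic sampling; see~\cite{Lotteries} for such rounding in PB. The appendix includes a proof.

\begin{lemma}\label{lem:round}
Let $z\in[0,1]^{\PP}$ be supported on projects of cost at most $\bar c$. There is a random set that contains each $p$ with probability $z_p$, always has at most $\lceil z(\PP)\rceil$ elements, and always costs at most $\bar c+\sum_pc(p)z_p$.
\end{lemma}

\begin{proposition}\label{prop:unit}
In the unit-cost setting with $n\ge40(24k)^3\ln(mn)$, there is a rule that is strategyproof for every valuation and has the following property. The members of every $P$-cohesive group approve, on average and in expectation, at least $|P|/(576(1+\log_2k))$ funded projects.
\end{proposition}

\begin{proof}
Let $\ell$ range over the $M\le1+\log_2k$ powers of two that are at most $k$. For each $\ell$, put every project into $S$ independently with probability $1/\ell$. Draw $W_\ell$ from the covering lottery on $S$ with threshold $t=\lceil\ell n/(24k)\rceil$. This threshold is admissible and at most $\ell n/(12k)$. Set
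\[
z_p=\frac1{72M}\sum_\ell\ell\Pr[p\in W_\ell].
\]
Then $z_p\le1$, and $z(\PP)\le k$ by Lemma~\ref{lem:basic}(c). Lemma~\ref{lem:round} turns $z$ into a rule, which is strategyproof by Lemma~\ref{lem:sp} and linearity.

Let $N$ be $P$-cohesive with $P\neq\emptyset$. Choose $\ell\le|P|<2\ell$ and $Q\subseteq P$ of size $\ell$. Then $S$ meets $Q$ with probability at least $1/2$, and $|N|\ge\ell n/k$. By Lemma~\ref{lem:cover}, $W_\ell$ covers a uniformly chosen member of $N$ with probability at least $1/2-3t/|N|\ge1/4$. So the average of $z(A_i)$ over $N$ is at least $\ell/(288M)$.
\end{proof}

\section{Justified Share}\label{sec:js}

We now turn to arbitrary costs and valuations, and to a guarantee for every outcome.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For every instance and every $n\ge Cm^3\log^4m$, there is a rule that is strategyproof for every valuation and whose every outcome is in the $(C\log^7m)$-core up to one project for all valuations $v_1,\dots,v_n$. In particular, the rule satisfies $(C\log^7m)$-EJS-1.
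\end{theorem}

\noindent
The share brings a new difficulty. To give a group its justified share, the rule must favour projects that have few other supporters. But if it reads the numbers $n_p$ off the profile, an agent can harm a project she dislikes by approving it. We therefore appoint some agents at random as \emph{blockers} and discard every project they approve. This removes the very popular projects. A blocker receives nothing from the remaining ones, whatever ballot she submits, so she cannot profit from this role.

\subsection{Selection Probabilities}

Call a project \emph{cheap} if $c(p)\le b/(4m)$, \emph{expensive} if $c(p)>b/8$, and \emph{medium} otherwise. Let $L=\lceil\log_2m\rceil+5$, so that $32m\le2^L<64m$. We use three scales,
\[
\gamma\in\{b/2^j:0\le j<L\},\qquad \ell\in\{2^j:0\le j<L\},\qquad g\in\{n/2^j:0\le j<L\},
\]
which stand for a cost, a number of projects and a number of supporters. Let $\PP_\gamma$ be the set of medium projects with $\gamma/2<c(p)\le\gamma$. These sets partition the medium projects.

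A \emph{run} is a triple $r=(\gamma,\ell,g)$ with $\ell\gamma\le2b$. There are at most $L^3$ runs. Each defines a random set $W_r$ as follows.
\begin{enumerate}
\item Mark each project of $\PP_\gamma$ independently with probability $1/\ell$.
\item Make each agent a blocker independently with probability $1/(2g)$.
\item Let $S_r$ be the set of marked projects that no blocker approves.
\item Draw $W_r$ from the covering lottery on $S_r$ with threshold $t_r=\lceil\ell\gamma n/(400Lb)\rceil$.
\end{enumerate}
We have $n/(12800mL)\le t_r\le n$. So $t_r$ is admissible once $n/\ln(mn)\ge40(12800mL)^3$, which holds under the hypothesis of the theorem if $C$ is large. Then also $g\ge1$ and $t_r\le\ell\gamma n/(200Lb)$.

Put $\sigma=1/(19200L^4)$ and
\[
x_p=\sigma\sum_{r=(\gamma,\ell,g)}\ell\Pr[p\in W_r].
\]
Each summand is at most $1$, so $x_p\le\sigma L^3<1/2$. By Lemma~\ref{lem:basic}(c),
\begin{equation}\label{eq:cost}
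\sum_pc(p)x_p\ \le\ \sigma\sum_r\frac{3\ell\gamma n}{t_r}\ \le\ \sigma L^3\cdot1200Lb\ =\ \frac b{16}.
\end{equation}

\begin{lemma}\label{lem:marg}
Suppose that, for every profile, a rule selects cheap projects with probability $1$, expensive projects with probability $0$, and each medium project $p$ with probability $2x_p$. Then it is strategyproof for every valuation.
\end{lemma}

\begin{proof}
If $i$ submits $B$, her expected value is the value of the cheap projects in $B$, plus $2\sigma\sum_r\ell\,\E\,v(W_r\cap B,i)$. The first term is largest for $B=A_i$. For a term of the sum, condition on the marked projects and the blockers, whose distribution does not depend on the profile. If $i$ is a blocker, then $W_r\cap B=\emptyset$ for every $B$. If not, then $S_r$ does not depend on $B$, and Lemma~\ref{lem:sp} applies.
\end{proof}

Next we show that $x$ serves most members of every group. For an agent $i$, let
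\[
R_i(\gamma,g)=\{p\in A_i\cap\PP_\gamma: n_p\le2Lg\}.
\]
For $P\subseteq\PP$, let $P_{\gamma,g}=\{p\in P\cap\PP_\gamma:g/2<n_p\le g\}$. The sets $P_{\gamma,g}$ are pairwise disjoint.

\begin{lemma}\label{lem:serve}
Let $N\neq\emptyset$ and $c(P)\le|N|b/n$. At least $|N|/2$ agents $i\in N$ have both of the following properties:
\begin{enumerate}
\item[(a)] every medium project of $P\cap A_i$ lies in some $P_{\gamma,g}$;
\item[(b)] $x(R_i(\gamma,g))\ge\sigma|P_{\gamma,g}\cap A_i|/32$ for all $\gamma$ and $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $p\in P$ \emph{rare} if $n_p\le c(p)n/(4b)$. At most $|N|/4$ agents approve a rare project. A medium project that is not rare has $n_p>n/(16m)>n/2^L$, so it lies in some $P_{\gamma,g}$. Thus (a) fails for at most $|N|/4$ agents.

For each run $r=(\gamma,\ell,g)$, apply Lemma~\ref{lem:cover} to $S_r$ and $P_{\gamma,g}$. Say that $i$ is \emph{neglected} in $r$ if $e_i>1/8$. As $\gamma|P_{\gamma,g}|\le2c(P_{\gamma,g})$, the number of agents neglected in $r$ is at most
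\[
\frac{24\,t_r|P_{\gamma,g}|}{\ell}\ \le\ \frac{24\,\gamma n|P_{\gamma,g}|}{200Lb}\ \le\ \frac{c(P_{\gamma,g})\,n}{4Lb}.
\]
Each pair $(\gamma,g)$ occurs in at most $L$ runs. Hence at most $|N|/4$ agents are neglected in some run.

It remains to prove (b) for an agent $i$ who is never neglected. Let $Q=P_{\gamma,g}\cap A_i$ be nonempty, and let $\ell$ be the power of two with $\ell\le|Q|<2\ell$. As $\ell\le m$ and $\ell\gamma\le2c(Q)\le2b$, the triple $r=(\gamma,\ell,g)$ is a run. With probability at least $1/2$, some project of $Q$ is marked. The first such project has at most $g$ supporters, so it is blocked with probability at most $1/2$. Thus $S_r$ meets $Q$ with probability at least $1/4$, and $W_r$ covers $i$ with probability at least $1/8$.

The probability that $S_r$ contains any project with more than $2Lg$ supporters is at most
\[
m\left(1-\tfrac1{2g}\right)^{2Lg}\le me^{-L}\le\tfrac1{32}.
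\]
So $W_r$ meets $R_i(\gamma,g)$ with probability at least $1/16$. This run alone contributes at least $\sigma\ell/16\ge\sigma|Q|/32$ to $x(R_i(\gamma,g))$.
\end{proof}

\subsection{From Probabilities to Allocations}

Independent rounding of $x$ usually gives a good allocation. Discarding the bad ones changes the selection probabilities, which could destroy strategyproofness. We repair this by adding further projects until each medium project has probability exactly $2x_p$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given a set $T$ of medium projects, call agent $i$ \emph{unlucky} if some set $R=R_i(\gamma,g)$ has $x(R)\ge16L$ and $|T\cap R|<x(R)/2$. Call $T$ \emph{good} if $c(T)\le b/4$ and at most $n/(8m)$ agents are unlucky.

Let $T$ contain each $p$ independently with probability $x_p$. The Chernoff bound gives $\Pr[|T\cap R|<x(R)/2]\le e^{-x(R)/8}$. So each agent is unlucky with probability at most $L^2e^{-2L}\le1/(32m)$. By Markov's inequality and~\eqref{eq:cost}, each of the two conditions for being good fails with probability at most $1/4$. Hence $T$ is good with probability at least $1/2$.

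Let $\pi_1$ be distributed as $T$ conditioned on being good. Then $y_p=\Pr[p\in\pi_1]$ satisfies $y_p\le2x_p<1$. Put
\[
z_p=\frac{2x_p-y_p}{1-y_p}\in[0,2x_p].
\]
Independently of $\pi_1$, draw $\pi_2$ with probabilities $z$ by Lemma~\ref{lem:round}. By~\eqref{eq:cost}, $c(\pi_2)\le b/8+b/8$. The rule returns the union $\pi$ of $\pi_1$, $\pi_2$ and the cheap projects. Each of the three parts costs at most $b/4$, so $\pi$ is feasible. A medium project is selected with probability $y_p+(1-y_p)z_p=2x_p$. By Lemma~\ref{lem:marg}, the rule is strategyproof for every valuation.

Now fix an outcome $\pi$, valuations $v_1,\dots,v_n$, a nonempty group $N$ and a set $P$ with $c(P)\le|N|b/n$. If $P$ contains a medium project, then $|N|/2>n/(8m)$. In that case we can choose $i\in N$ who has both properties of Lemma~\ref{lem:serve} and is not unlucky for $\pi_1$. Otherwise choose any $i\in N$. Let
\[
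V=\max_{p\in\PP}v_i(\pi\cup\{p\},i).
\]
Then $V$ is at least the value to $i$ of $\pi$, and at least that of any single project. The cheap projects of $P$ are all funded, so they are worth at most $V$ to her. There are at most seven expensive projects in $P$, worth at most $7V$.

The medium projects of $P\cap A_i$ fall into at most $L^2$ nonempty sets $Q=P_{\gamma,g}\cap A_i$. We claim that each satisfies
\begin{equation}\label{eq:class}
v_i(Q,i)\le(512L/\sigma)\,V.
\end{equation}
This is clear if $|Q|<512L/\sigma$. Otherwise $R=R_i(\gamma,g)$ has $x(R)\ge\sigma|Q|/32\ge16L$. As $i$ is not unlucky, $|\pi\cap R|\ge\sigma|Q|/64$. Let $q$ be her most valuable project in $Q$, and let $w$ be its value. Every $p\in R$ has $n_q/n_p\ge1/(4L)$, so by~\eqref{eq:val} it is worth at least $w/(8L)$. Hence $V\ge\sigma|Q|w/(512L)$, which gives~\eqref{eq:class}.

Altogether $v_i(P,i)\le(8+512L^3/\sigma)V=O(L^7)\cdot V$.
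\end{proof}

\noindent
Theorem~\ref{thm:main} is a possibility result. The rule enumerates subsets of projects, so it takes time exponential in $m$. It also leaves money unspent and never funds an expensive project, which the relaxation up to one project permits.

\section{Limits of Strategyproofness}\label{sec:limits}

A logarithmic loss is unavoidable. The proof uses only the manipulation of approving everything. A small group could use it to dilute the projects it does not want, so the rule must spend a fixed part of the budget on the projects it does want. Logarithmically many groups can make this threat at once.

\begin{theorem}\label{thm:lower}
For every integer $\alpha\ge1$ there is a unit-cost instance with $m\le2^{37\alpha}$ such that, for infinitely many $n$, no rule is strategyproof for the share and satisfies $\alpha$-EJS-1.
\end{theorem}

\begin{proof}
Let $J=16\alpha+1$, $K=2^J$ and $b=4\alpha K$, and let $s$ be any positive integer. There are $K$ parties of $s$ agents each. For each level $j=0,\dots,J$, every party has $2\alpha2^j$ projects of its own. Party members approve exactly the projects of their party. Let $X_j$ be the set of all projects of level $j$, and let $X_{\ge j}=X_j\cup\dots\cup X_J$. For $j=1,\dots,J$ there is a further group $D_j$ of $s2^{j-1}$ agents, whose sincere ballot is $X_{\ge j}$. Call this profile $\prof$. In it, each project of level $j$ has $s2^j$ supporters. We have $m<\alpha4^{J+1}\le2^{37\alpha}$. Also $n<2Ks$, so each party is cohesive for its $2\alpha$ projects of level~$0$.

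Suppose $F$ has both properties. Averaging $F$ over all relabellings of the projects preserves them. We may therefore assume that projects with the same supporters are selected with the same probability. For a profile under consideration and $X\subseteq\PP$, write
\[
Y(X)=\sum_{p\in X}\Pr[p\in\pi]/n_p.
\]

Fix $j\ge1$. For $h=0,\dots,j$, let $\prof^h$ be obtained from $\prof$ by letting the members of $D_{h+1},\dots,D_j$ approve all projects. Write $Y_h$ for $Y$ in this profile. Note that $\prof^j=\prof$.

In $\prof^0$, every project has at least $s2^j$ supporters, with equality at level $0$. By $\alpha$-EJS-1, the members of each party have share at least $2/(s2^j)$ after one project is added. So they have share at least $1/(s2^j)$ in every outcome. Summing over the parties,
\begin{equation}\label{eq:start}
Y_0(X_{\ge0})\ge K/(s2^j).
\end{equation}

Let $a_h=2^h+\dots+2^j$, and take $1\le h\le j$. In $\prof^{h-1}$, the projects of any one party at levels $h-1,\dots,j$ have the same supporters. Hence
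\[
Y_{h-1}(X_{\ge h})\ \ge\ \frac{a_h}{a_{h-1}}\,Y_{h-1}(X_{\ge h-1}).
\]
Now let the members of $D_h$ switch one at a time from $\PP$ to their sincere ballot $X_{\ge h}$. Before and after her switch, the expected value of such an agent in Definition~\ref{def:sp} is $Y(X_{\ge h})$. By strategyproofness it does not decrease. So $Y_h(X_{\ge h})\ge Y_{h-1}(X_{\ge h})$.

The ratios telescope to $a_j/a_0\ge1/2$. With~\eqref{eq:start}, we obtain $Y(X_{\ge j})\ge K/(2s2^j)$ in $\prof$. Writing $u_h=\E|\pi\cap X_h|$ for this profile, we have shown that
\[
\sum_{h\ge j}2^{j-h}u_h\ge K/2\qquad\text{for }j=1,\dots,J.
\]
Summing over $j$ gives $JK/2\le2\sum_hu_h\le2b=8\alpha K$. This contradicts $J>16\alpha$.
\end{proof}

\noindent
Finally, Theorem~\ref{thm:main} fails without excludability.

\begin{theorem}\label{thm:nonex}
For every integer $\alpha\ge1$ there is a unit-cost instance with $m\le(6\alpha)^4$ such that, for infinitely many $n$, no rule is strategyproof without exclusion for the share and satisfies $\alpha$-EJS-1.
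\end{theorem}

\begin{proof}
Let $J=8\alpha+1$, $K=8\alpha J$ and $b=4\alpha K$. There are $K$ parties of $s$ agents each, where $s$ is any positive integer. Every party approves $2\alpha$ projects of its own in each of $J$ disjoint classes $X_1,\dots,X_J$. A further group $D_j$ of $(8\alpha-1)s$ agents approves exactly $X_j$. Then $m=2\alpha JK\le(6\alpha)^4$ and $n<2Ks$. So each party is cohesive for its projects in any one class.

Suppose a rule has both properties, and let all members of $D_j$ submit empty ballots. The projects in $X_j$ then have $s$ supporters, and all others have $8\alpha s$. By $\alpha$-EJS-1, the members of each party have share at least $1/s$ in every outcome $\pi$. Summing over the parties,
\[
\frac{|\pi\cap X_j|}{s}+\frac b{8\alpha s}\ \ge\ \frac Ks,
\]
so $|\pi\cap X_j|\ge K/2$.

Let the members of $D_j$ return to their sincere ballots one at a time. At each step all projects of $X_j$ have equally many supporters. Strategyproofness without exclusion therefore implies that $\E|\pi\cap X_j|$ does not decrease. So in the sincere profile $\E|\pi\cap X_j|\ge K/2$ for every $j$. This gives $b\ge JK/2>4\alpha K$, a contradiction.
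\end{proof}

\section{Conclusion}

When voters benefit only from projects they have approved, randomised rules for large electorates can be exactly strategyproof and proportional up to one project and a polylogarithmic factor. For EJS-1, the best factor lies between $\Omega(\log m)$ and $O(\log^7m)$. The rule behind the upper bound does not have to choose between equality of resources and the usual measures of satisfaction, since both of its guarantees hold for all of them at once.

Several questions remain open. We do not know the right exponent, or whether a polylogarithmic factor can be achieved in polynomial time, deterministically, or in small electorates. Both lower bounds use the fact that a supporter dilutes the shares of others. For cost or cardinality satisfaction, they rule out neither a constant factor with exclusion nor a polylogarithmic factor without it.

\appendix
\section{Full Proofs}

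\subsection{Proof of Lemma~\ref{lem:basic}}

\begin{proof}
The weight of $W\cup\{p\}$ is $\theta^{\delta_p(W)-t}$ times the weight of $W\setminus\{p\}$. On the event in (a), removing $p$ is injective and multiplies the weight by at least $\theta^d$. On the event in (b), adding $p$ is injective, respects the cap, and multiplies the weight by at least $\theta^d$. This proves (a) and (b).

Since $\ln(1+\beta)\ge\beta/2$ and $t$ is admissible,
\[
\theta^{t/2}\ge e^{\beta t/4}=e^{t^3/(40n^2)}\ge mn.
\]
Call $q\in W$ \emph{light} if $\delta_q(W)\le t/2$. By (a) with $d=t/2$, the expected number of light projects is at most $1/n$. We always have $\sum_{q\in W}\delta_q(W)\le n$, as no agent is counted twice. So $W$ has at most $2n/t$ other projects, and each of them has more than $t/2$ supporters. Hence
\[
\E|W|\le\frac{2n}t+\frac1n\le\frac{3n}t
\qquad\text{and}\qquad
\E\sum_{q\in W:\,n_q\ge1}\frac n{n_q}\le\left(\frac{2n}t\right)^2+1\le\frac{5n^2}{t^2},
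\]
which is (c).

For (d), note that $p$ has no uncovered supporters if $p\in W$. If $p\notin W$, it has $\delta_p(W)$ of them, and $|W|<m=\kappa$. By (b) with $d=t$, their expected number is at most $2t+n\theta^{-t}\le3t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}

\begin{proof}
Order the projects with $z_p>0$ by nonincreasing cost. Starting at $0$, assign them consecutive half-open intervals of lengths $z_p$. Draw $u$ uniformly from $[0,1)$, and select every project whose interval contains one of $u,u+1,u+2,\dots$. Each $p$ is selected with probability $z_p$, and at most $\lceil z(\PP)\rceil$ projects are selected.

Let $f(a)$ be the cost of the project whose interval contains $a$, and let $f(a)=0$ beyond the last interval. As $f$ is nonincreasing, the selected projects cost
\[
\sum_{j\ge0}f(u+j)\ \le\ f(u)+\int_0^\infty f(a)\,da\ \le\ \bar c+\sum_pc(p)z_p.\qedhere
\]
\end{proof}

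\end{document}
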